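# The Price of Regularization in Bayesian Despeckling

Claude

*Autonomous unpublished manuscript*

## Abstract

The BD-QMAP despeckler of Zafari and Jalali minimizes the negative log-likelihood of the speckled data plus a regularizer built from the source distribution. We ask how close to the minimum mean squared error (MMSE) this form of despeckler can come when the regularizer is arbitrary. Under additive white Gaussian noise, the best regularizer is known to lose nothing. We show that under speckle it does lose, by an amount governed by the dynamic range.

Consider stationary sources with values in $[1,\kappa]$, single-look real Gaussian speckle, and estimates sought in the same interval. Let $\rho(\kappa)$ be the worst-case ratio of the error of the best regularizer to the MMSE. For $\kappa\le2$ we determine $\rho(\kappa)$ exactly by a single-letter formula, which gives $\rho(\kappa)=1+(9/16+o(1))(\kappa-1)^2$ as $\kappa\downarrow1$. We prove that $1<\rho(\kappa)<2$ for every $\kappa>1$, and that $\rho(\kappa)\to2$ at a polynomial rate.

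With its prescribed weights, BD-QMAP exceeds the MMSE by an unbounded factor on three-state Markov sources, however it is tuned. With redesigned weights and fine quantization, it comes arbitrarily close to the best regularizer.

## 1 Introduction

### 1.1 Problem statement

A stationary source $\mathbf X=\{X_i\}$ with values in $[x_m,x_M]$, $x_m>0$, is observed as $Y_i=X_iW_i$. The $W_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $\mathbf X$. The BD-QMAP method of [1] estimates $X^n$ by

$$
\hat X^n\in\arg\min_{u^n\in[x_m,x_M]^n}\ \sum_{i=1}^n\Big(\log u_i^2+\frac{Y_i^2}{u_i^2}\Big)+R(u^n), \tag{1}
$$

for a particular regularizer $R$, which is infinite outside the source alphabet. One can try to improve it by using longer memory, finer quantization, learned weights, or an entirely different regularizer. All of these keep the form (1).

**Question.** If the source distribution is known and $R$ is unrestricted, how close to the MMSE can (1) come?

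### 1.2 Related work

BD-QMAP adapts the Q-MAP denoiser of Zhou and Jalali [2] to speckle. The lower bound in [1] concerns BD-QMAP on a piecewise constant source with a known number of jumps. It does not compare the algorithm with the MMSE. Minimax rates under speckle are studied in [3, 4]. Being rates, they do not resolve the constant factors considered here.

The closest work is that of Gribonval [5] and Gribonval and Nikolova [6]. Under additive white Gaussian noise, the posterior mean of any prior solves a penalized least squares problem [5]. In [6], this is extended to certain other noise models and shown to fail for some. Section 1.5 of [6] asks what happens with other fidelity terms. These papers concern exact representation, and do not bound the resulting loss.

Performance gaps are known for convex penalties in regression [7], for quadratic regularizers with a mismatched noise model [8], and for one regularizer shared by two noise levels [9]. In our setting the likelihood is correct, and the regularizer may be nonconvex and tailored to the source.

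We borrow several ideas.

- Lemma 1 is the duality argument of [5, 6].
- One upper bound uses perturb-and-MAP sampling [10]. The link between penalized estimators, posterior sampling and twice the Bayes risk appears in [11].
- The lower bound is inspired by mismatched decoding [12]. It uses soft covering [13, 14] and Marton's inequality [15], which have been combined with channel codes before [16].

### 1.3 Our contributions

We determine the worst-case loss of the best regularizer exactly when $x_M/x_m\le2$. We show that it lies strictly between $1$ and $2$ at every finite dynamic range, and that it tends to $2$ (Theorem 1). The main step shows that a source built from a channel code near capacity forces every good regularizer to estimate $X_i^{-2}$ without conditional bias. This is incompatible with estimating $X_i$ optimally.

We then locate BD-QMAP relative to this limit. Its prescribed weights can be arbitrarily far from it (Theorem 2), while other weights approach it (Theorem 3). The lower bounds are worst-case statements. They make no claim about the particular piecewise constant source of [1].

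### 1.4 Notations and definitions

Logarithms are natural, and powers of vectors are taken entrywise. We write $T_i=Y_i^2/2$ and $[x]_b=2^{-b}\lfloor2^bx\rfloor$. The MSE of a despeckler is $\frac1n\mathrm E\|X^n-\hat X^n\|_2^2$. The Wasserstein distance with cost $\|\cdot\|_1$ is denoted by $d_1$. The problem is scale invariant, so outside Section 3 and its proofs we take $[x_m,x_M]=[1,\kappa]$.

### 1.5 Paper organization

Section 2 gives the limits of regularized despeckling. Section 3 applies them to BD-QMAP. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Limits of regularized despeckling

A despeckler is *regularized* if, for some $R:[1,\kappa]^n\to(-\infty,\infty]$, it attains a finite minimum in (1) for almost every observation. Let $\mathcal F_n$ be the set of concave functions on $\mathbb R^n$ whose slopes along each coordinate lie in $[\kappa^{-2},1]$.

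**Lemma 1.** *A despeckler is regularized if and only if $(\hat X^n)^{-2}=\nabla F(T^n)$ almost everywhere, for some $F\in\mathcal F_n$.*

For a prior on $[1,\kappa]^n$, let $\mathrm{mmse}_n$ be the smallest MSE. Let $\mathrm{reg}_n$ be the infimum of the MSE over regularized despecklers. For a stationary source, $n\,\mathrm{mmse}_n$ and $n\,\mathrm{reg}_n$ are subadditive, so $\mathrm{mmse}_n$ and $\mathrm{reg}_n$ have limits $\mathrm{mmse}(\mathbf X)$ and $\mathrm{reg}(\mathbf X)$. Define

$$
\rho(\kappa)=\sup_{\mathbf X}\frac{\mathrm{reg}(\mathbf X)}{\mathrm{mmse}(\mathbf X)},
$$

where the supremum is over stationary sources in $[1,\kappa]$ with positive MMSE.

Now consider one symbol $X\sim\nu$ on $[1,\kappa]$, with $Y=XW$ and $T=Y^2/2$. Define the following functions of $T$:

$$
\mu=\mathrm E[X|T],\qquad V=\mathrm{Var}(X|T),\qquad \vartheta=\mathrm E[X^{-2}|T],\qquad h=\vartheta^{-1/2}.
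$$

Jensen's inequality gives $h\le\mu$. Taking the supremum over priors $\nu$ that are not point masses, set

$$
r(\kappa)=\sup_\nu\frac{\mathrm E(X-h)^2}{\mathrm E(X-\mu)^2}.
$$

**Theorem 1.**

*(a) If $1<\kappa\le2$, then $\rho(\kappa)=r(\kappa)$. The despeckler $\hat X_i=\mathrm E[X_i^{-2}|Y^n]^{-1/2}$ is regularized, and its MSE is at most $r(\kappa)\,\mathrm{mmse}_n$ for every prior.*

*(b) For every $\kappa>1$,*
$$1<\rho(\kappa)\le2-\frac1{30\kappa^3}.$$

*(c) There is a universal constant $C$ such that, for $\kappa\ge2$,*
$$\rho(\kappa)\ge2-\frac{C\sqrt{\log\kappa}}{\kappa^2}.$$

*The value of $\rho(\kappa)$ is unchanged if the supremum is restricted to irreducible first-order Markov chains with finite alphabets.*

**Corollary 1.** *As $\kappa\downarrow1$, $\rho(\kappa)=1+\big(\tfrac9{16}+o(1)\big)(\kappa-1)^2$.*

All the lower bounds follow from one scalar criterion.

**Proposition 1.** *Let $\nu$ be a prior on $[1,\kappa]$ that is not a point mass. Suppose that bounded measurable functions $A,\phi_0$ satisfy*

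$$
(u-\mu(t))^2\ge A(t)+\phi_0(t)\big(u^{-2}-\vartheta(t)\big)\qquad\text{for all }u\in[1,\kappa],\ t>0. \tag{2}
$$

*Then $\rho(\kappa)\ge1+\mathrm EA(T)/\mathrm EV(T)$.*

The construction hides symbols drawn from $\nu$ at rare positions of a codeword. The Bayes despeckler decodes the codeword and outputs $\mu$ at those positions. A regularized despeckler must use a single potential $F$ both to decode and to estimate. Near capacity, decoding forces $\hat X_i^{-2}$ to average to $\vartheta$ at the rare positions. The last term of (2) then averages out.

## 3 Analysis of BD-QMAP

For a source with alphabet $\mathcal X$, BD-QMAP solves (1) over $\mathcal X^n$ with

$$
R(u^n)=\lambda\sum_{i=1}^{n-k+1}w\big([u_i^{i+k-1}]_b\big),\qquad w(a^k)=-\log\mathrm P([X^k]_b=a^k). \tag{3}
$$

We have absorbed the normalizing constants of [1] into $\lambda$. The variant BD-QMAP$_b$ searches over $b$-bit sequences and is computed by the Viterbi algorithm.

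### 3.1 Prescribed weights

**Theorem 2.** *There is a constant $c>0$ with the following property. For every sufficiently large integer $m$, there is a stationary, irreducible, aperiodic Markov source on three points of $[m-1,m+1]$ such that:*

- *$\mathrm{mmse}(\mathbf X)\le e^{-cm}$;*
- *for all sufficiently large $n$, and all $1\le k\le n$, $b\ge1$ and $\lambda\ge0$, BD-QMAP over this alphabet has MSE at least $1/(5m)$.*

The dynamic range of these sources tends to one, so by Corollary 1 the best regularizer is nearly optimal for them. The failure comes from the weights in (3), which penalize the entropy of fluctuations too small to affect the MSE.

### 3.2 Redesigned weights

**Theorem 3.** *Let $\mathbf X$ be stationary with values in $[x_m,x_M]$, and let $\epsilon>0$. There is a $b$ such that, for every sufficiently large $n$, some choice of weights in $(0,\infty]$ gives BD-QMAP$_b$ an MSE of at most $\mathrm{reg}(\mathbf X)+\epsilon$. Here $k=2$, $\lambda=1$, and the search is over the $b$-bit points of $[x_m,x_M]$.*

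Thus $\rho(x_M/x_m)$ is exactly the worst-case limit of what redesigning BD-QMAP's weights can achieve. Theorem 3 is an existence statement, and $b$ may be large.

## 4 Proofs

We use the following two lemmas.

**Lemma 2** (Marton [15]). *If $P$ is a product distribution on $\mathbb R^n$ and $Q$ is any distribution, there is a coupling of $P$ and $Q$ with expected Hamming distance at most $\sqrt{nD(Q\|P)/2}$.*

**Lemma 3.** *For every prior on $[1,\kappa]^\ell$ and every $\xi>0$, there is a stationary irreducible Markov chain $\mathbf X$ on a finite subset of $[1,\kappa]$ with*
$$\mathrm{mmse}(\mathbf X)\le\mathrm{mmse}_\ell+\xi,\qquad \mathrm{reg}(\mathbf X)\ge\mathrm{reg}_\ell-\xi.$$

### 4.1 Proof of Lemma 1

Put $\tilde R(u)=\frac12\big(R(u)+\sum_i\log u_i^2\big)$. Half the cost in (1) is $\langle u^{-2},t\rangle+\tilde R(u)$.

If a finite minimum is attained at some $t$, then $\tilde R$ is bounded below. Hence
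$$F(t)=\inf_u\{\langle u^{-2},t\rangle+\tilde R(u)\}$$
belongs to $\mathcal F_n$. If $u$ is a minimizer at $t$, then $u^{-2}$ is a supergradient of $F$ at $t$. It therefore equals $\nabla F(t)$ for almost every $t$.

Conversely, given $F\in\mathcal F_n$, set $\tilde R(u)=\sup_t\{F(t)-\langle u^{-2},t\rangle\}$. Then $\langle u^{-2},t\rangle+\tilde R(u)\ge F(t)$, with equality exactly when $u^{-2}$ is a supergradient at $t$. ∎

### 4.2 Proof of Lemma 3

Suppose that each signal vector is moved by at most $\eta$ in each coordinate. Its observation law then moves by $O_\ell(\eta)$ in total variation. The loss is bounded and Lipschitz, so the MSE of every despeckler with values in $[1,\kappa]^\ell$ changes by $O_{\ell,\kappa}(\eta)$. The same is therefore true of $\mathrm{mmse}_\ell$ and $\mathrm{reg}_\ell$.

At a cost of $\xi$, we may thus assume three things:

- the prior has finite support;
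- all entries of all its support vectors are distinct;
- the $\ell$ coordinates have distinct second moments.

Concatenate independent blocks from this prior and apply a uniformly random shift. Each value identifies its block vector and its position in the block. The result is therefore a stationary irreducible Markov chain.

The average of $Y_i^2$ over $i\equiv1\pmod\ell$ identifies the shift with probability tending to one. Applying the posterior mean block by block gives the bound on $\mathrm{mmse}(\mathbf X)$.

For the other bound, fix $F\in\mathcal F_n$. Condition on the shift and on all observations outside one complete block. The restriction of $F$ to that block lies in $\mathcal F_\ell$, and the block still has the given prior. Its expected total error is thus at least $\ell\,\mathrm{reg}_\ell$. Sum over the complete blocks and let $n\to\infty$. ∎

### 4.3 Proof of the upper bounds in Theorem 1

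The function

$$
F_0(t)=-\log\mathrm E\Big[e^{-\langle(X^n)^{-2},t\rangle}\prod_iX_i^{-1}\Big]
$$

belongs to $\mathcal F_n$, and $\nabla F_0(T^n)=\mathrm E[(X^n)^{-2}|Y^n]$. So the despeckler in (a) is regularized.

Condition on all observations except $Y_i$. This leaves a scalar problem with some prior $\nu$, in which that despeckler outputs $h$. Its error is therefore at most $r(\kappa)$ times the Bayes error. This gives $\rho(\kappa)\le r(\kappa)$.

For (b), the continuity shown in Section 4.2 lets us assume that the prior has masses $p_j$ at finitely many points $x^{(j)}$. Let $E_j$ be independent standard exponential variables, and set

$$
F_E(t)=\min_j\Big\{\langle(x^{(j)})^{-2},t\rangle+\sum_i\log x_i^{(j)}-\log p_j+\log E_j\Big\}.
$$

For each $t$, the minimizing $x^{(j)}$ has the posterior distribution. We use the potential
$$(1-\epsilon)F_E+\epsilon F_0\in\mathcal F_n,\qquad \epsilon=1/(15\kappa^2).$$

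Fix a coordinate and condition on $Y^n$. Let $\mu,V,\vartheta$ be the posterior quantities for this coordinate, and let $u$ be its sampled value. The estimate satisfies $\hat X^{-2}=(1-\epsilon)u^{-2}+\epsilon\vartheta$. Its conditional error is $V+\mathrm E(\hat X-\mu)^2$.

The function $L(\theta)=(\theta^{-1/2}-\mu)^2$ satisfies $L'(u^{-2})=(\mu-u)u^3$ and $L''(\theta)\le2\theta^{-3}$. Taylor's theorem gives

$$
\mathrm E(\hat X-\mu)^2\le V-\epsilon D+\frac{\epsilon^2}{(1-\epsilon)^3}\,\mathrm E\big[u^2(u^2\vartheta-1)^2\big], \tag{4}
$$

where $D=\mathrm E[(u-\mu)(u^3\vartheta-u)]$.

Put $\gamma=\mu^2\vartheta-1$. Expanding $u^{-2}$ about $\mu$ gives the identity

$$
\gamma=\mathrm E\Big[(u-\mu)^2\,\frac{2u+\mu}{\mu u^2}\Big]\in[0,3V]. \tag{5}
$$

Since $\mathrm E(u-\mu)=0$ and $\vartheta\ge\mu^{-2}$, we also have

$$
D=\vartheta\,\mathrm E[(u-\mu)^2u(u+\mu)]+\gamma V\ge\vartheta\mu V\ge V/\kappa.
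$$

Write $u^2\vartheta-1=\vartheta(u^2-\mu^2)+\gamma$. Using $\vartheta\le1$, $u(u+\mu)\le2\kappa^2$ and (5), we obtain

$$
\mathrm E[u^2(u^2\vartheta-1)^2]\le4\kappa^2\vartheta\,\mathrm E[(u-\mu)^2u(u+\mu)]+6\kappa^2\gamma V\le6\kappa^2D.
$$

Now $6\kappa^2\epsilon(1-\epsilon)^{-3}<1/2$. So the right side of (4) is at most $V-\epsilon D/2\le\big(1-\frac1{30\kappa^3}\big)V$. Some realization of $(E_j)$ does at least as well as the average. Hence, for every prior,

$$
\mathrm{reg}_n\le\Big(2-\frac1{30\kappa^3}\Big)\mathrm{mmse}_n. \tag{6}
$$

In particular, a source with $\mathrm{reg}(\mathbf X)>0$ has positive MMSE. Lemma 3 now shows that three suprema coincide: over finite blocks, over stationary sources, and over finite irreducible Markov chains. Therefore

$$
\mathrm{reg}_n\le\rho(\kappa)\,\mathrm{mmse}_n\qquad\text{for every }n\text{ and every prior.} \tag{7}
$$

∎

### 4.4 Proof of Proposition 1

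Put $v=\mathrm EV(T)>0$. Fix a smooth function $\phi$ and a smooth probability density $\chi$, both compactly supported in $(0,\infty)$. Let $0<\alpha\le1/2$.

**Step 1: a channel with three inputs.** Let $Z\in\{1,\kappa,*\}$ have probabilities $p_1=p_\kappa=(1-\alpha)/2$ and $p_*=\alpha$. Set $X=Z$ if $Z\ne*$, and draw $X\sim\nu$ if $Z=*$.

Let $f_z$ be the density of $T$ given $Z=z$, and let $f=\sum_zp_zf_z$. Put $\vartheta_1=1$, $\vartheta_\kappa=\kappa^{-2}$ and $\vartheta_*=\vartheta$. Given $X=x$, the density of $T$ is $x^{-1}(\pi t)^{-1/2}e^{-t/x^2}$. Hence

$$
(\log f_z)'(t)=-\frac1{2t}-\vartheta_z(t). \tag{8}
$$

The information density $j(z,t)=\log(f_z(t)/f(t))$ is $O(1+t)$, so it has finite variance. Let $I=I(Z;T)>0$.

**Step 2: a perturbation that lowers the information.** Set $g_*=\phi$. Define $g_1$ and $g_\kappa$ by the two linear equations

$$
\sum_zp_zf_zg_z=0,\qquad\sum_zp_zf_z\vartheta_zg_z=\alpha^2\chi. \tag{9}
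$$

Since $\vartheta_1\ne\vartheta_\kappa$, the solution exists, and it is smooth and compactly supported. It satisfies $|g_1|,|g_\kappa|\le C_0\alpha$, where $C_0$ does not depend on $\alpha$.

Let $S=T+\tau g_Z(T)$ with $\tau>0$ small. Given $Z=z$, the density of $S$ is
$$f_z-\tau(f_zg_z)'+O(\tau^2),$$
and it equals $f_z$ outside a fixed compact subinterval of $(0,\infty)$. By the first equation in (9), the marginal density of $S$ is $f_\tau=f+O(\tau^2)$. Thus $d_1(f_\tau,f)=O(\tau^2)$.

Integration by parts, followed by (8) and (9), gives

$$
I(Z;S)=I+\tau\sum_zp_z\int f_zg_z\,\partial_tj(z,t)\,dt+O(\tau^2)=I-\tau\alpha^2+O(\tau^2).
$$

We fix $\tau$, depending on $\alpha$, so small that

$$
I(Z;S)<I,\qquad d_1(f_\tau,f)\le\alpha^2\tau. \tag{10}
$$

**Step 3: the source.** Draw a codebook $\mathcal C$ of $M=\lceil e^{nI-n^{2/3}}\rceil$ independent words with i.i.d. entries of law $p$. Choose $Z^n$ uniformly from the codebook, and generate $X^n$ from $Z^n$ symbol by symbol. Each codebook defines a prior on $[1,\kappa]^n$. After averaging over $\mathcal C$, the triples $(Z_i,X_i,T_i)$ are i.i.d.

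Let $J=\sum_ij(Z_i,T_i)$. Decode by looking for a word whose summed information density exceeds $\log M+n^{2/3}/2$. The true word qualifies with probability $1-o(1)$, by Chebyshev's inequality. Some other word qualifies with probability at most $e^{-n^{2/3}/2}$, by Markov's inequality and a union bound.

After decoding, output $Z_i$ where $Z_i\ne*$, and $\mu(T_i)$ elsewhere. This shows that

$$
\mathrm E_{\mathcal C}\,\mathrm{mmse}_n\le\alpha v+o(1). \tag{11}
$$

**Step 4: the perturbation barely changes the observation law.** Apply Jensen's inequality to the $M-1$ words that were not sent. This gives the soft covering bound

$$
\mathrm E_{\mathcal C}D(P_{T^n|\mathcal C}\|f^{\otimes n})\le\mathrm E\log\big(1+e^J/M\big)\le\log2+\mathrm E(J-\log M)^+=o(n).
$$

Let $S_i=T_i+\tau g_{Z_i}(T_i)$. Because $I(Z;S)<I$, the same calculation gives
$$\mathrm E_{\mathcal C}D(P_{S^n|\mathcal C}\|f_\tau^{\otimes n})=o(n).$$

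Under all these laws, the coordinates have uniformly bounded second moments. Lemma 2 and the Cauchy–Schwarz inequality therefore turn each divergence bound into an $o(n)$ bound on the expected $d_1$ distance. Together with (10), this yields

$$
\mathrm E_{\mathcal C}\,d_1(P_{T^n|\mathcal C},P_{S^n|\mathcal C})\le n\alpha^2\tau+o(n). \tag{12}
$$

**Step 5: a constraint on every regularizer.** Choose any $F\in\mathcal F_n$ for each codebook, and write $\hat\theta=\nabla F(T^n)$. The function $F$ is concave and $1$-Lipschitz for $\|\cdot\|_1$. Hence

$$
\tau\,\mathrm E\Big[\sum_i\hat\theta_ig_{Z_i}(T_i)\,\Big|\,\mathcal C\Big]\ge\mathrm E[F(S^n)-F(T^n)\,|\,\mathcal C]\ge-d_1(P_{T^n|\mathcal C},P_{S^n|\mathcal C}).
$$

The second equation in (9) gives $\mathrm E[\vartheta_Z(T)g_Z(T)]=\alpha^2$. Averaging over $\mathcal C$ and using (12), we get

$$
\frac1n\sum_i\mathrm E\big[(\hat\theta_i-\vartheta_{Z_i}(T_i))\,g_{Z_i}(T_i)\big]\ge-2\alpha^2-o(1). \tag{13}
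$$

The $o(1)$ term does not depend on the chosen potentials.

**Step 6: the error.** Condition on $(\mathcal C,Z^n,T^n)$, and write $e_i=\hat\theta_i-\vartheta_{Z_i}(T_i)$. Note that $|e_i|\le1$.

If $Z_i=*$, the conditional error is $V(T_i)+(\hat X_i-\mu(T_i))^2$. By (2), this is at least

$$
V(T_i)+A(T_i)-|\phi-\phi_0|(T_i)+e_i\,g_*(T_i).
$$

If $Z_i\ne*$, then $|e_i|\le2|\hat X_i-X_i|$. The error is therefore at least

$$
e_i^2/4\ge e_i\,g_{Z_i}(T_i)-C_0^2\alpha^2.
$$

Sum these bounds and apply (13). With the expectations on the right taken in the scalar model $X\sim\nu$, we obtain

$$
\mathrm E_{\mathcal C}\,\mathrm{reg}_n\ge\alpha\big(v+\mathrm EA-\mathrm E|\phi-\phi_0|\big)-(C_0^2+2)\alpha^2-o(1).
$$

Combine this with (7) and (11), and let $n\to\infty$. Then divide by $\alpha$ and let $\alpha\to0$. This gives
$$\rho(\kappa)\,v\ge v+\mathrm EA-\mathrm E|\phi-\phi_0|.$$
Finally, choose $\phi$ so that the last term is arbitrarily small. ∎

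### 4.5 Proof of the lower bounds in Theorem 1

**Part (a).** Direct expansion gives

$$
(u-\mu)^2-(h-\mu)^2-(\mu-h)h^3(u^{-2}-h^{-2})=(u-h)^2\Big[1-(\mu-h)\frac{2u+h}{u^2}\Big]. \tag{14}
$$

For $u\ge1$, the bracket is nonnegative provided that $(\mu-h)(2+h)\le1$. We check this for $\kappa\le2$.

Convexity of $\theta\mapsto\theta^{-1/2}$ gives $x\le1+\frac43(1-x^{-2})$ on $[1,2]$. Taking posterior expectations and using the AM–GM inequality,

$$
\mu-h\le\frac73-\frac4{3h^2}-h\le\frac73-3^{2/3}<0.26.
$$

If $h\le1.8$, the product $(\mu-h)(2+h)$ is at most $0.26\cdot3.8<1$. If $h\ge1.8$, it is at most $0.2\cdot4<1$.

Thus (2) holds with $A=(\mu-h)^2$ and $\phi_0=(\mu-h)h^3$. Since $\mathrm E(X-h)^2=\mathrm EV+\mathrm EA$, Proposition 1 gives $\rho(\kappa)\ge r(\kappa)$.

**Part (b).** Take any $\nu$ that is not a point mass. Then $d=\vartheta-\mu^{-2}>0$, and

$$
(u-\mu)^2\ge\tfrac14(u^{-2}-\mu^{-2})^2\ge\tfrac14d^2+\tfrac12d\,(u^{-2}-\vartheta).
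$$

Proposition 1 with $A=d^2/4$ gives $\rho(\kappa)>1$.

**Part (c).** We first show that, for all $u,\mu\ge1$,

$$
(u-\mu)^2\ge(\mu-1)^2(u^{-2}-\mu^{-2})-9\mu^{-2}. \tag{15}
$$

There are three cases.

- For $u\ge\mu$, the right side is negative.
- For $\mu/2\le u\le\mu$, the first term on the right is at most $6(\mu-u)/\mu\le(\mu-u)^2+9\mu^{-2}$.
- For $1\le u\le\mu/2$, it suffices that $u^2(\mu-u)/(\mu+u)\ge(\mu-1)^2/\mu^2$. The left side increases on this interval, and the inequality holds at $u=1$.

Let $\nu$ be supported on $\{1,\kappa\}$, with odds $\kappa^{-3}$ for the value $1$. The posterior probability $\delta$ of that value is at most $\kappa^{-2}\le1/4$. We have

$$
V=\delta(1-\delta)(\kappa-1)^2,\qquad\mu-1=(1-\delta)(\kappa-1),\qquad\mu^{-2}\le\kappa^{-2}(1+4\delta).
$$

It follows that $\vartheta-\mu^{-2}\ge\delta(1-5\kappa^{-2})$.

Let $y_0=\sqrt{8\log\kappa}$. On $|Y|\le y_0$, inequality (15) gives (2) with $\phi_0=(\mu-1)^2$ and

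$$
A=(\mu-1)^2(\vartheta-\mu^{-2})-9\mu^{-2}\ge V(1-6\kappa^{-2})-18\kappa^{-2}.
$$

Elsewhere, take $A=\phi_0=0$. For a universal $c>0$,

$$
\mathrm EV\ge c/\kappa,\qquad\mathrm P(|Y|\le y_0)\le\kappa^{-3}+y_0/\kappa,\qquad\mathrm E[V;\,|Y|>y_0]\le\kappa^{-1}\mathrm P(|W|>y_0)\le\kappa^{-5}.
$$

Hence $\mathrm EA/\mathrm EV\ge1-C\kappa^{-2}\sqrt{\log\kappa}$, and Proposition 1 applies. ∎

### 4.6 Proof of Corollary 1

By (5), $\mu-h=(\frac32+o(1))V$ as $\kappa\downarrow1$, uniformly over priors and observations. Therefore
$$r(\kappa)=1+\big(\tfrac94+o(1)\big)\sup_\nu\frac{\mathrm EV^2}{\mathrm EV}.$$
We always have $V\le(\kappa-1)^2/4$. For the uniform prior on $\{1,\kappa\}$, the ratio $4V/(\kappa-1)^2$ tends to one in probability. The result follows from Theorem 1(a). ∎

**Remark 1.** Corollary 1 does not depend on confining the estimate to the range of the source. Suppose the search interval is enlarged to a fixed $[a,a']$ with $0<a<1<a'$. Only constants change in Sections 4.2 and 4.4. The bracket in (14) is nonnegative on the larger interval once $\kappa$ is close enough to one. The proof of part (c), in contrast, does use the constraint $u\ge1$.

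### 4.7 Proof of Theorem 2

Let $q=2^{-(m-1)/4}$. The source has a low and a high regime, and switches between them with probability $q$ at each step. In the high regime, $X_i=m+1$. In the low regime, $X_i$ is drawn independently and uniformly from $\{m-q,m\}$. The stationary probabilities of $m-q$, $m$ and $m+1$ are $\frac14,\frac14,\frac12$. The three values have different quantizations for every $b$.

**The MMSE.** Average $Y_j^2$ over the $m^3$ samples starting at $i$. Output $m+1$ if the average exceeds $m^2+m$, and output $m$ otherwise.

The regime changes within these samples with probability at most $m^3q$. If it does not, a wrong decision requires the average of the $W_j^2$ to deviate from one by at least $1/(m+1)$. This has probability $e^{-\Omega(m)}$. So $\mathrm{mmse}(\mathbf X)\le e^{-cm}$.

**The regularizer.** By the Markov property, the sum in (3) equals

$$
-\sum_{i=1}^{n-k+1}\log\mathrm P(X_1=u_i)-\sum_{j=1}^{n-1}n_j\log\mathrm P(X_2=u_{j+1}|X_1=u_j),
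$$

where $n_j=\min\{j,\,n-j,\,k-1,\,n-k+1\}$.

Consider a window $\{i+1,\dots,i+m\}$ with $m\le i\le n-2m$. For $i\le j\le i+m$, the numbers $n_j$ lie between their minimum $n_*$ and $2n_*$.

Suppose that $u^n$ is low throughout the window, and replace it there by $m+1$. The first sum does not increase. Each of the $m-1$ interior transitions saves at least $n_*\log2$. The two boundary transitions together cost at most $4n_*\log(1/q)=n_*(m-1)\log2$. So the regularizer does not increase, whatever $k,b,\lambda$ are.

**The likelihood.** The same replacement changes the first term of (1) by at most

$$
m\log\frac{(m+1)^2}{(m-q)^2}-(m-q)^2\big(m^{-2}-(m+1)^{-2}\big)\sum_{j=i+1}^{i+m}W_j^2.
$$

This is negative when the average of the $W_j^2$ exceeds a threshold of the form $1+O(1/m)$. By the central limit theorem, that event has probability $\frac12+o(1)$ as $m\to\infty$. On that event, every minimizer takes the value $m+1$ somewhere in the window.

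Independently of the noise, the source is low throughout the window with probability $\frac12(1-q)^{m-1}=\frac12+o(1)$. Each window therefore contributes expected squared error at least $\frac14-o(1)$. There are at least $n/m-3$ disjoint windows, which proves the bound. ∎

### 4.8 Proof of Theorem 3

Choose $\ell\ge2$ and a potential $F$ on $\mathbb R^\ell$ whose despeckler has MSE at most $\mathrm{reg}(\mathbf X)+\epsilon/3$.

Take tangent planes of $F$ at a dense sequence of points. The minimum of the first $N$ planes converges pointwise to $F$ as $N\to\infty$. This remains true if the slopes are perturbed by amounts tending to zero sufficiently fast. The gradients then converge almost everywhere [17, Theorem 24.5], and the MSEs converge by bounded convergence.

We thus obtain a block despeckler with MSE at most $\mathrm{reg}(\mathbf X)+2\epsilon/3$, whose regularizer $R$ is finite only on a finite set of words. We choose the perturbations so that all entries of all words are distinct dyadic points of $[x_m,x_M]$. Pick one further dyadic point $a_0$ in this interval. Take $b$ large enough to represent all these points.

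Assign weights to pairs $(a,a')$ as follows, where $\Lambda$ is large.

- If $a'$ follows $a$ within a word $c$, the weight is $\Lambda$. Add $R(c)$ if $a'$ is the last entry of $c$.
- If $a$ ends a word and $a'$ begins a word, the weight is $\Lambda$.
- If $a=a_0$ and $a'$ begins a word, the weight is $1$.
- All other weights are infinite.

The symbol $a_0$ can occur only in the first position, where it saves $\Lambda-1$. For fixed $n$, the probability that the minimizer starts with $a_0$ therefore tends to one as $\Lambda\to\infty$.

On that event, the cost separates over consecutive blocks. Every complete block is then estimated by the chosen block despeckler. The remaining positions contribute $O(\ell/n)$ to the MSE. Taking $n$ large and then $\Lambda$ large completes the proof. ∎

## 5 Conclusion

For stationary sources with bounded dynamic range, redesigning the weights of BD-QMAP reduces its worst-case ratio to the MMSE from infinity to $\rho(\kappa)<2$. No other regularizer on the same search interval does better. Attaining the MMSE for all such sources requires leaving the form (1).

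We have not determined $\rho(\kappa)$ exactly for $\kappa>2$. Our bounds place $2-\rho(\kappa)$ between constant multiples of $\kappa^{-3}$ and $\kappa^{-2}\sqrt{\log\kappa}$. The Markov chains used for the lower bounds in Theorem 1 have very large state spaces. The loss of the best regularizer on simple sources, including piecewise constant ones, remains open.
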